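# THE ORDER OF THE CRITICAL GAP FOR WELL-CONDITIONED REAL SOLUTIONS OF THE GAUSSIAN ADDITIVE INVERSE EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a real $n\times n$ matrix with independent standard normal off-diagonal entries, and let $n$ distinct real numbers be prescribed independently of $A$. We determine, up to a constant factor, how far apart these numbers must be for some real diagonal $D$ to make them the eigenvalues of $A+D$, with well-conditioned eigenvectors. The classical sufficient conditions ask for gaps of order $n$. The correct order is $1/\sqrt{\log n}$.

If all gaps are at least $\theta(\varepsilon)/\sqrt{\log n}$, then with probability tending to one there are at least $(n!)^{1-\varepsilon}$ real solutions with eigenvector condition number at most $1+\varepsilon$. This part holds for every even entry density with Gaussian upper and lower bounds. If the mean gap is at most $\theta/\sqrt{\log n}$ with $\theta<\pi/\sqrt6$, then with probability tending to one every real solution, if there is any, has condition number at least $n^{\pi^2/(6\theta^2)-1-o(1)}$.

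*Mathematics subject classification:* 15A29, 15A18, 60B20, 65F18.

*Key words:* Inverse eigenvalue problem, Real solution, Random matrix, Condition number.

## 1. Introduction

This paper concerns the following problem for nonsymmetric matrices.

**Problem A** (Additive inverse eigenvalue problem). The data are a real matrix $A=(a_{ij})$ of order $n$ and real numbers $\lambda_1<\dots<\lambda_n$. A real solution is a real matrix $D=\operatorname{diag}(c_1,\dots,c_n)$ such that

$$A+D=T\Lambda T^{-1},\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\tag{1}$$

for some nonsingular $T$.

We may and do take $a_{ii}=0$. The *condition number* of a solution is the infimum of $\|T\|\|T^{-1}\|$ over all $T$ in (1). We write $N_\kappa(A,\lambda)$ for the number of real solutions with condition number at most $\kappa$.

Over the complex field there are always $n!$ solutions, counted with multiplicity [7]; see [5] for recent work. Over the real field there may be none, and the usual sufficient conditions require the gaps $\lambda_{i+1}-\lambda_i$ to dominate a norm of $A$ [3,4,8,10,15]. Zhang [16] treated (1) as a polynomial system in $D$ and $T$. He proved that a real solution exists if, for some $K>0$ and some permutation $\sigma$,

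$$|\lambda_{\sigma(i)}-\lambda_{\sigma(j)}|\ge (K+1)\sum_{l}|a_{il}|+(K^{-1}-1)|a_{ij}|,\qquad i\ne j.\tag{2}$$

Here $K$ bounds the normalized eigenvectors, and $\sigma$ assigns eigenvalues to diagonal positions. For a random matrix with entries of order one, (2) requires gaps of order $n$, whatever $K$ and $\sigma$ are. Conditions in the spectral norm or in Euclidean row norms, such as Hadeler's for symmetric matrices [8], require gaps of order $\sqrt n$.

The two parameters in (2) suggest a question. How small can the gaps be if the permutation is chosen as well as possible and the eigenvectors are to stay under control? We answer it, up to a constant factor, for Gaussian $A$ and a spectrum fixed in advance.

- Gaps of size $\theta/\sqrt{\log n}$, with $\theta$ a large constant, give very many real solutions with nearly orthogonal eigenvectors (Theorem 1). Thus the separation needed for real solvability tends to zero, although $\|A\|$ grows like $\sqrt n$.
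- A mean gap $o(1/\sqrt{\log n})$ excludes all real solutions whose condition number is bounded by a power of $n$ (Theorem 2).

Both statements hold with probability tending to one. We do not decide whether ill-conditioned real solutions exist below this threshold.

Section 2 solves (1) one band of entries at a time. Successive similarities with compensating terms were used by Pöschel [11] for lattice Schrödinger operators. In our construction the compensating terms fill a band of width about $\log n$, and must be supplied by reordering $A$. Section 3 gives the second moment estimate that produces such an ordering. It follows Riordan's approach to spanning subgraphs [12] and uses an orthogonal decomposition as in [9]. For planted matchings, the effect of matching the edge statistics is studied in [1], and cluster expansions are used in [14]. Sections 4 and 5 prove the two theorems.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. Also $[X,Y]=XY-YX$, $[n]=\{1,\dots,n\}$ and $A^\sigma=(a_{\sigma(i)\sigma(j)})$. The matrix $\operatorname{off}B$ is $B$ with its diagonal set to zero, and $B_{JJ}$ is the principal submatrix on $J$. The letter $C$ denotes absolute constants. A subscript on $C$ shows the parameters on which the constant may depend.

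## 2. The Eigenvector Equation

In this section $\lambda_{i+1}-\lambda_i\ge d>0$ for all $i$, and matrices may be complex.

For $s=1,2,4,\dots$, cut $[n]$ into consecutive blocks of length $s$, the last possibly shorter. Let $P_sB$ be the block tridiagonal part of $B$, and let $P_{1/2}B$ be its diagonal part. Then $P_s$ keeps every position with $|i-j|\le s$ and none with $|i-j|\ge2s$, so these projections are nested. Put

$$P_s^\perp B=B-P_sB,\qquad \Pi_s=P_s-P_{s/2}\quad(s\ge1).$$

The positions kept by $\Pi_s$ form the *shell* $s$. They satisfy $s/2<|i-j|<2s$.

For $Z$ with zero diagonal, let $\mathcal SZ$ have zero diagonal and entries $z_{ij}/(\lambda_j-\lambda_i)$ elsewhere. Thus $[\mathcal SZ,\Lambda]=Z$.

**Lemma 1.** (i) *$\|P_sB\|\le3\max_J\|B_{JJ}\|$, where $J$ runs over intervals of at most $2s$ indices.*

(ii) *If $Z=P_s^\perp Z$, then $\|\mathcal SZ\|\le C\|Z\|/(sd)$.*

*Proof.* The norm of each of the three block diagonals is the largest norm of its blocks. This gives (i).

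Part (ii) is the estimate of [2]. A smooth function equal to $1/x$ for $|x|\ge1$ lies in $H^1(\mathbb R)$, so it has the form $\int\chi(t)e^{itx}dt$ with $\chi$ integrable. Then

$$\mathcal SZ=\frac1{sd}\int\chi(t)\,e^{-it\Lambda/(sd)}Z\,e^{it\Lambda/(sd)}\,dt.\qquad\square$$

The next lemma changes the entries outside a band by a prescribed amount while keeping the spectrum.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. If $\|T-I\|\le c_0$, $F=P_s^\perp F$ and $\|F\|\le c_0sd$, then there is a nonsingular $T'$ such that $G=T'\Lambda T'^{-1}-T\Lambda T^{-1}$ satisfies*

$$P_s^\perp G=F,\qquad\|G\|\le3\|F\|,\qquad\|T'-T\|\le C\|F\|/(sd).$$

*If $T$ and $F$ are real, so is $T'$.*

*Proof.* Take $T'=T(I+\mathcal SZ)$ with $Z=P_s^\perp Z$ and $\|Z\|\le2\|F\|$. Then

$$G=G(Z)=TZ(I+\mathcal SZ)^{-1}T^{-1}.$$

By Lemma 1, the map $Z\mapsto Z-G(Z)$ has Lipschitz constant at most $Cc_0$ on this ball. It vanishes at $0$. For small $c_0$, the map

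$$Z\mapsto F+P_s^\perp(Z-G(Z))\tag{3}$$

therefore sends the ball into itself and contracts distances by a factor at most $1/2$. Its fixed point, which is the limit of the iterates of $0$, gives the required $T'$. $\square$

We now treat the entries far from the diagonal. Let $R\ge2$ be a power of two, and put $\eta=1/(d\sqrt R)$. Let $r$ run over $R,2R,4R,\dots$, and write $q=r/R$. Let $s(r)$ be the largest power of two not exceeding $Rq^{2/3}/2$. For a matrix $Y=P_R^\perp Y$ define

$$Y_r=\Pi_{2r}Y,\qquad Y_{<r}=P_rY,\qquad X_r=\mathcal SY_r,\qquad W_r=[X_r,Y_{<r}]-Y_rX_r,$$

$$T_R=I,\qquad T_{2r}=\big(I+X_r-\mathcal SP_{s(r)}^\perp W_r\big)T_r.\tag{4}$$

**Lemma 3.** *Suppose that for all $r$*

$$\|Y_r\|\le\beta\sqrt r,\qquad\|\operatorname{off}P_{s(r)}W_r\|\le\beta^2q^{-1/6}/d.\tag{5}$$

*If $\eta$ is small enough in terms of $\beta$, then every $T_r$ is nonsingular and $T_r\Lambda T_r^{-1}=\Lambda+Y_{<r}+E_r$, where*

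$$\begin{gathered}\|E_r\|\le\sqrt R\log_2q,\qquad\|T_{2r}-T_r\|\le C_\beta\,\eta\, q^{-1/2},\\ \|\operatorname{off}(E_{2r}-E_r)\|\le C_\beta\,\eta\sqrt R\,q^{-1/6}.\end{gathered}\tag{6}$$

*Proof.* Put $s=s(r)$, $X'=-\mathcal SP_s^\perp W_r$ and $X=X_r+X'$. Lemma 1 and (5) give

$$\|Y_{<r}\|\le C_\beta\sqrt r,\quad\|X_r\|\le C_\beta\eta q^{-1/2},\quad\|W_r\|\le C_\beta\eta\sqrt R,\quad\|X'\|\le C_\beta\eta^2q^{-2/3}.$$

The assertions about $T_r$ follow, since $\sum_r q^{-1/2}\le C$.

We have $E_R=0$. Assume the bound on $E_r$. For every matrix $M$,

$$(I+X)M(I+X)^{-1}=M+[X,M](I+X)^{-1}.$$

Taking $M=\Lambda+Y_{<r}+E_r$, we obtain

$$E_{2r}-E_r=\big(P_sW_r+[X_r,E_r]+[X',Y_{<r}+E_r]-Y_rX'\big)(I+X)^{-1}.$$

The preceding bounds now give

$$\|E_{2r}-E_r-P_sW_r\|\le C_\beta\eta\sqrt R\,q^{-1/6}.$$

Together with (5) and $1/d=\eta\sqrt R$, this proves the last estimate in (6). It also gives $\|E_{2r}-E_r\|\le C_\beta\eta\sqrt R\le\sqrt R$, which completes the induction. $\square$

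For $r\ge n$ the matrices $T_r$ and $E_r$ no longer change. We denote their final values by $T_\infty$ and $E_\infty$.

## 3. Averaging over Permutations

Let $\gamma$ be the law of a matrix with independent, identically distributed off-diagonal entries. Let $f$ be a probability density with respect to $\gamma$. For $S\subset[n]$, let $f_S$ be the conditional expectation of $f$ given $A_{SS}$; this is the marginal density of $A_{SS}$. Write $f_{ij}(x,y)$ for the value of $f_{\{i,j\}}$ at $(a_{ij},a_{ji})=(x,y)$. In this section norms and inner products are those of $L^2$ for the product measure.

**Proposition 1.** *Let $L=L(n)$ be an integer with $L\to\infty$ and $L\le n^{1/200}$. Suppose that*

(a) *$f$ does not depend on the entries with $|i-j|>L$, and $f_{S\cup S'}=f_Sf_{S'}$ whenever $\operatorname{dist}(S,S')>L$;*

(b) *$f_S\le L^{|S|}$ for all $S$;*

(c) *$\sum_{i\ne j}(f_{ij}(x,y)-1)=0$ almost everywhere.*

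*Then $\bar f(A)=\frac1{n!}\sum_\sigma f(A^\sigma)$ satisfies $\|\bar f-1\|\to0$, uniformly in $f$.*

*Proof.* Let $\mathbb E_i$ integrate out row $i$ and column $i$. These operators are commuting orthogonal projections. Hence $f$ is the orthogonal sum of its components

$$g_S=\prod_{i\notin S}\mathbb E_i\prod_{i\in S}(1-\mathbb E_i)f=\sum_{S'\subset S}(-1)^{|S\setminus S'|}f_{S'}.$$

We have $g_\emptyset=1$, $g_{\{i\}}=0$ and $\|g_S\|\le\|f_S\|\le L^{|S|/2}$. By (a), $g_{S\cup S'}=g_Sg_{S'}$ when $\operatorname{dist}(S,S')>L$.

Let $V_k$ be the sum of the squared norms of the components of $\bar f$ with $|S|=k$. We must show that $\sum_{k\ge1}V_k\to0$. We shall use $(n)_k:=n!/(n-k)!\ge(n/e)^k$.

*The case $k\le L^8$.* For a finite set $B$ and a map $\alpha:B\to[n]$, define a function $g_\alpha$ of an array indexed by $B\times B$. It is $g_{\alpha(B)}$, relabelled through $\alpha$, if $\alpha$ is injective, and it is zero otherwise. Put $G_k=\sum_{\alpha:[k]\to[n]}g_\alpha$. Every component of $\bar f$ on $k$ indices is a copy of $G_k/(n)_k$. Therefore

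$$V_k=\frac{\|G_k\|^2}{k!\,(n)_k}.\tag{7}$$

Define cumulants $u_\alpha$ by Möbius inversion over the set partitions $\mathcal P$ of $B$:

$$u_\alpha=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B'\in\mathcal P}g_{\alpha|B'},\qquad g_\alpha=\sum_{\mathcal P}\prod_{B'\in\mathcal P}u_{\alpha|B'}.$$

In each product the factors depend on disjoint sets of variables, so their norms multiply. With $m=|B|$ this gives $\|u_\alpha\|\le m^mL^{m/2}$.

Suppose that $B$ splits into two nonempty parts whose images are more than $L$ apart. Then every $g_{\alpha|B'}$ factors across the split, and so $u_\alpha=0$. At most $m!\,n(L+1)^{m-1}$ maps admit no such split. Thus $U_B=\sum_{\alpha:B\to[n]} u_\alpha$ satisfies

$$\|U_B\|\le n(2m^2L^{3/2})^m.$$

Moreover $U_B=0$ for $m=1$, and for $m=2$ by (c).

Now $G_k=\sum_{\mathcal P}\prod_{B\in\mathcal P}U_B$, summed over the partitions of $[k]$. There are at most $k^k$ partitions, and a nonzero term has at most $k/3$ blocks. Hence $\|G_k\|\le n^{k/3}(2k^3L^{3/2})^k$, and (7) gives

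$$V_k\le(4eL^{51}n^{-1/3})^k.\tag{8}$$

*The case $k>L^8$.* Let $g_S^\sigma$ be the components of $A\mapsto f(A^\sigma)$. Averaging over $\sigma$ is an orthogonal projection that preserves the level $|S|=k$. So, for a uniformly random $\sigma$,

$$V_k=\mathbb E_\sigma\sum_{|S|=k}\langle g_S,g_S^\sigma\rangle.$$

Join $i\neq j$ if both $|i-j|\le L$ and $|\sigma^{-1}(i)-\sigma^{-1}(j)|\le L$. Suppose that some $i\in S$ has no neighbour in $S$. By (a), $g_S$ and $g_S^\sigma$ then share no variable in row or column $i$. It follows that $\mathbb E_i(g_Sg_S^\sigma)=(\mathbb E_ig_S)(\mathbb E_ig_S^\sigma)=0$.

Every other set $S$ contributes at most $L^k$. Such a set is spanned by $j\le k/2$ disjoint stars, each with at least two vertices. We count these configurations as follows:

- at most $n^{2j}/j!$ choices for the centres and their images under $\sigma^{-1}$;
- at most $2^k$ choices for the numbers of leaves;
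- at most $(2L)^2$ choices for each leaf and its image.

Each prescription of $k$ images has probability at most $1/(n)_k$. Also $n^{2j}/j!\le(en^2/j)^j\le(2en^2/k)^{k/2}$. Hence

$$V_k\le k\big(8eL^3\sqrt{2e/k}\big)^k\le k(C/L)^k.\tag{9}$$

Since $51/200<1/3$, the bounds (8) and (9) sum to $o(1)$. $\square$

## 4. A Sufficient Condition for Random Matrices

**Theorem 1.** *Let the off-diagonal entries of $A$ be independent, with a common even density $\varphi$ satisfying*

$$b^{-1}e^{-bx^2}\le\varphi(x)\le b\,e^{-x^2/b}\tag{10}$$

*for some $b\ge1$. For every $\varepsilon\in(0,1)$ there is $\theta=\theta(\varepsilon,b)$ such that, if the nonrandom spectrum $\lambda$ satisfies*

$$\lambda_{i+1}-\lambda_i\ge\frac{\theta}{\sqrt{\log n}},\qquad i=1,\dots,n-1,\tag{11}$$

*then*

$$\mathbb P\big\{N_{1+\varepsilon}(A,\lambda)\ge(n!)^{1-\varepsilon}\big\}\to1\qquad(n\to\infty).$$

*The convergence is uniform over such $\lambda$.*

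We shall construct an auxiliary distribution under which Problem A is solvable with high probability, with $T$ close to $I$. By Proposition 1, a random reordering will make this distribution indistinguishable from the law $\gamma$ of $A$.

### 4.1. The Auxiliary Distribution

Put

$$d=\theta/\sqrt{\log n},\qquad\delta=\min(\varepsilon/2,1/200),\qquad L=\lfloor n^\delta\rfloor.$$

Let $R$ and $r_0$ be the powers of two with

$$\rho\log n\le R<2\rho\log n,\qquad\log^{10}n\le r_0<2\log^{10}n.$$

We first choose $\rho\in(0,1)$ small in terms of $b$ and $\delta$. Lemma 4 then gives $\beta=\beta(b,\rho)$. Next we choose $\theta$ large, which makes $\eta\le1/(\theta\sqrt\rho)$ as small as needed. Finally $n$ is large.

Call an off-diagonal position *near* if $P_R$ keeps it, and *far* otherwise. The *data* of the construction are a matrix $Y=P_R^\perp Y$ and matrices $\Xi_s=\Pi_s\Xi_s$ for $s=1,2,4,\dots,R$. We call the data *regular* if (5) holds and

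$$\|\Xi_s\|\le(s/R)^2\sqrt R\qquad\text{for all }s.\tag{12}$$

For random data, the entries of $\Xi_s$ on shell $s$ are uniform on $[-w_s/2,w_s/2]$, where $w_s=\rho(s/R)^2$. All these entries are independent of each other and of $Y$.

**Lemma 4.** *Suppose that the far pairs $(y_{ij},y_{ji})$, $i<j$, are independent and centred, with densities at most $2\varphi(x)\varphi(y)$. If $\rho$ is below an absolute constant, there is $\beta=\beta(b,\rho)$ such that the data are regular with probability $1-o(1)$.*

*Proof.* We use the standard sub-Gaussian, Bernstein and net estimates in [13, Chapters 2 and 4]. The norm of a matrix $B$ of order $k$ is at most twice the maximum of $|u^TBv|$, with $u,v$ in a fixed set of at most $9^k$ unit vectors.

For an interval $J$ and unit vectors $u,v$ supported on it, $u^TY_rv$ has sub-Gaussian norm at most $C_b$. Take a union bound over nets, intervals and scales, and apply Lemma 1(i). With probability $1-o(1)$ we get, for all $r$,

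$$\|Y_r\|\le C_b\sqrt{r+\log n}\le C_{b,\rho}\sqrt r.$$

The same argument gives $\|\Xi_s\|\le Cw_s\sqrt{\log n}\le C\sqrt\rho\,(s/R)^2\sqrt R$. This implies (12).

It remains to prove the second bound in (5). Let $s=s(r)$ and $|J|\le2s\le r$. The matrix $W_r$ is the difference of $X_rY_{<r}$ and $(Y_{<r}+Y_r)X_r$. For either product $B$, and unit vectors $u,v$ supported on $J$, we can write $u^T(\operatorname{off}B)v=\sum_k\zeta_k$, where

$$\zeta_k=\Big(\sum_{i\in J}u_i\alpha_{ik}y_{ik}\Big)\Big(\sum_{j\in J}v_j\alpha'_{kj}y_{kj}\Big)-\sum_{i\in J}u_iv_i\alpha_{ik}\alpha'_{ki}y_{ik}y_{ki}.$$

One of the nonrandom arrays $\alpha,\alpha'$ is bounded by $1$. The other is bounded by $1/(rd)$ and is supported at distances strictly between $r$ and $4r$ from the diagonal.

Thus at most $9r$ indices $k$ contribute, and all lie outside $J$. The corresponding $\zeta_k$ are independent and centred, with sub-exponential norm at most $C_b/(rd)$. By Bernstein's inequality,

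$$\mathbb P\Big\{\Big|\sum_k\zeta_k\Big|>C_b\frac{\sqrt{rt}+t}{rd}\Big\}\le2e^{-t}.$$

Take $t=C(s+\log n)\le C_\rho s$ and use the same union bound. We obtain

$$\|\operatorname{off}P_sW_r\|\le C_{b,\rho}\sqrt{s/r}\,/d\le C_{b,\rho}\,q^{-1/6}/d.\qquad\square$$

The distribution is now built in three steps.

*Step 1. Compensating terms.* Suppose that the data are $z$ times regular data, where $z$ is complex and $|z|\le2$. Lemma 3 applies with $2\beta$ in place of $\beta$. For small $\eta$ it gives $\|\operatorname{off}E_{r_0}\|\le\sqrt R/4$. Put

$$U_{2R}=T_{r_0},\qquad F_{2R}=-P_R^\perp E_{r_0},\qquad F_s=\Xi_s\quad(1\le s\le R).$$

For $s=2R,R,\dots,1$ in turn, obtain $U_{s/2}$ by applying Lemma 2 at scale $s/2$ to $U_s$ and $F_s$. We have $\|F_s\|/(sd)\le2\eta s/R$, and these numbers sum to at most $8\eta$. So every application is legitimate, and $\|U_s-I\|\le C_\beta\eta$ throughout.

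Since $\sum_s\|F_s\|\le4\sqrt R$, Lemma 2 also gives

$$\|U_s\Lambda U_s^{-1}-T_{r_0}\Lambda T_{r_0}^{-1}\|\le12\sqrt R.\tag{13}$$

Define

$$B_s=\operatorname{off}\big(E_{r_0}+U_s\Lambda U_s^{-1}-T_{r_0}\Lambda T_{r_0}^{-1}\big),$$

and put $\Phi_s=\Pi_sB_s$ for $1\le s\le R$. Then $\|B_s\|\le25\sqrt R$ and $P_{s/2}^\perp(B_{s/2}-B_s)=F_s$. In particular $P_R^\perp B_R=0$, and later steps do not alter a shell already treated. Consequently

$$B_{1/2}=\sum_{s=1,2,4,\dots,R}(\Phi_s+\Xi_s).\tag{14}$$

Note that $\Phi_s$ depends only on $Y_{<r_0}$ and on the $\Xi_{s'}$ with $s'>s$.

*Step 2. Localization.* Now take arbitrary real data and multiply them by $z$. Small multiples of any data are regular. So Step 1 defines $\Phi_s(z)$ near $z=0$, and it is holomorphic there because the iteration (3) converges uniformly. Let $\widetilde\Phi_s$ be the value at $z=1$ of its Taylor polynomial of degree $m=\lceil\log_2n\rceil$. This is a real matrix.

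For regular data, $\Phi_s(z)$ is holomorphic and bounded by $150\sqrt R$ on $|z|<2$. Cauchy's estimate then gives

$$\|\widetilde\Phi_s-\Phi_s\|\le150\sqrt R/n.\tag{15}$$

Call a matrix series $\sum z^kM_k$ *local* if $M_0$ is a nonrandom diagonal matrix and the following holds for $k\ge1$. Row $i$ of $M_k$ is supported in $[i-2kr_0,i+2kr_0]$, and depends only on data entries with both indices in this interval.

The series $zY_r$ for $r<r_0$, and $z\Xi_s$, are local. Locality is preserved by sums, products, entrywise multiplication by fixed arrays, inversion of series with constant term $I$, and coefficientwise limits. These are the only operations in (3), (4) and Step 1. Hence row $i$ of $\widetilde\Phi_s$ depends only on data entries whose indices are within $2mr_0<L/2$ of $i$.

Obtain $\widehat\Phi_s$ from $\widetilde\Phi_s$ by setting row $i$ to zero whenever row $i$ of $\sum_{s'\ge s}\widetilde\Phi_{s'}$ has Euclidean norm greater than $30\sqrt R$. The dependence properties just stated also hold for $\widehat\Phi_s$. Since the shells are disjoint, every row of $\sum_s\widehat\Phi_s$ has norm at most $30\sqrt R$. For regular data no row is changed, by (12), (14) and (15). Define

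$$A'=Y+\sum_s(\widehat\Phi_s+\Xi_s).\tag{16}$$

*Step 3. The law of $Y$.* The far entries with $|i-j|\le L/2$ or $|i-j|>L$ are independent with density $\varphi$. They include all entries of $Y_{<r_0}$, so the law of the near entries of $A'$ is already determined.

Given $Y$ and the $\Xi_{s'}$ with $s'>s$, the entries of $A'$ on shell $s$ are independent and uniform on intervals of length $w_s$. By successive conditioning, given $Y$, the near entries in $S\times S$ have a Lebesgue density bounded by the product of the corresponding numbers $1/w_s$. The sum of their squares is always at most $31^2R|S|$. A row meets shell $s$ in fewer than $4s$ positions. By (10), their conditional density relative to the product of the densities $\varphi$ is therefore at most

$$\exp\Big\{|S|\Big(\sum_{s}4s\log\frac b{w_s}+31^2bR\Big)\Big\}\le e^{CR(b+\log(1/\rho))|S|}\le L^{|S|/3}.\tag{17}$$

We choose $\rho$ so small that the last inequality holds, and also $e^{8R}\le L^{1/3}$.

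For a near position $(i,j)$, let $f_{ij}$ be the density of $(a'_{ij},a'_{ji})$ relative to $\varphi\otimes\varphi$. Let $n_1\ge nL/2$ be the number of ordered pairs with $L/2<|i-j|\le L$. Put

$$\psi(x,y)=1-\frac1{n_1}\sum_{(i,j)\ \mathrm{near}}\big(f_{ij}(x,y)-1\big).\tag{18}$$

There are at most $4Rn$ near positions, and $0\le f_{ij}\le L^{2/3}$. Hence $0\le\psi\le1+8R/L$ for large $n$. So $\psi$ is a probability density relative to $\varphi\otimes\varphi$. It is symmetric in $x,y$, because $f_{ij}(x,y)=f_{ji}(y,x)$.

Steps 1 and 2 commute with conjugation by diagonal sign matrices, and such conjugation preserves the joint law of $Y_{<r_0}$ and the $\Xi_s$. Therefore $\psi(-x,-y)=\psi(x,y)$.

We give each pair $(y_{ij},y_{ji})$ with $L/2<j-i\le L$ the relative density $\psi$, independently of all other data. This completes the definition of $A'$. The hypotheses of Lemma 4 are satisfied.

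### 4.2. Existence and Number of Real Solutions

**Lemma 5.** *The law of $A'$ has a density $f$ with respect to $\gamma$, and $f$ satisfies* (a), (b) *and* (c) *of Proposition 1.*

*Proof.* The far entries in $S\times S$ have relative density at most $(1+8R/L)^{L|S|}\le L^{|S|/3}$. Together with (17), this proves that $f$ exists and satisfies (b).

The entries with $|i-j|>L$ have density $\varphi$ and are independent of each other and of all other entries. By Step 2, $A'_{SS}$ is a function of data entries whose indices are at distance less than $L/2$ from $S$. If $\operatorname{dist}(S,S')>L$, then $A'_{SS}$ and $A'_{S'S'}$ are therefore independent. This proves (a).

Property (c) follows from (18). $\square$

Let $\Omega$ be the set of real matrices with zero diagonal for which (1) has a real solution with

$$\|T-I\|\le\varepsilon/3,\qquad|c_i-\lambda_i|\le\log^2n\quad(i=1,\dots,n).$$

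Such a solution has condition number at most $1+\varepsilon$.

**Lemma 6.** *If the data are regular, then $A'\in\Omega$.*

*Proof.* Put $U=T_{r_0}^{-1}U_{1/2}$, $V=U\Lambda U^{-1}-\Lambda$ and $T=T_\infty U$. Then $\|T-I\|\le C_\beta\eta$, and $\|V\|\le C\sqrt R$ by (13). We have

$$T\Lambda T^{-1}=\Lambda+Y+E_\infty+T_\infty VT_\infty^{-1},\qquad B_{1/2}=\operatorname{off}\big(E_{r_0}+T_{r_0}VT_{r_0}^{-1}\big).\tag{19}$$

Summing the estimates (6) over $r\ge r_0$ gives

$$\|\operatorname{off}(T\Lambda T^{-1})-Y-B_{1/2}\|\le C_\beta\sqrt R\,(R/r_0)^{1/6}\le C_\beta/\log n.$$

By (14), (15) and (16), the matrix $F=A'-\operatorname{off}(T\Lambda T^{-1})$ therefore has norm $o(d)$.

Lemma 2 with $s=1/2$ now yields a real $T'$ such that $\operatorname{off}(T'\Lambda T'^{-1})=A'$ exactly, and

$$\|T'-I\|\le C_\beta\eta+o(1)\le\varepsilon/3.$$

By (6) and (19), the diagonal entries of $T'\Lambda T'^{-1}-\Lambda$ are $O(\sqrt R\log n)=o(\log^2n)$. $\square$

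*Proof of Theorem 1.* By Lemma 5 and Proposition 1, $\bar f(A)\to1$ in probability under $\gamma$. By Lemmas 4 and 6,

$$\mathbb E_\gamma\Big[\frac1{n!}\sum_{\sigma:\,A^\sigma\notin\Omega}f(A^\sigma)\Big]=\mathbb P\{A'\notin\Omega\}\to0.$$

Hence, with probability tending to one,

$$\sum_{\sigma:\,A^\sigma\in\Omega}f(A^\sigma)\ge n!/2.$$

Since $f\le L^n$, at least $n!/(2L^n)$ permutations satisfy $A^\sigma\in\Omega$.

Each of them gives a real solution for $A$ with condition number at most $1+\varepsilon$ and with $|c_{\sigma(i)}-\lambda_i|\le\log^2n$ for all $i$. By (11), one solution arises from at most $(1+2d^{-1}\log^2n)^n\le(\log n)^{3n}$ permutations. Thus

$$N_{1+\varepsilon}(A,\lambda)\ge\frac{n!}{2\,n^{\varepsilon n/2}(\log n)^{3n}}\ge(n!)^{1-\varepsilon}$$

for large $n$. No estimate used anything about $\lambda$ beyond (11). $\square$

## 5. A Necessary Condition for Well-Conditioned Real Solutions

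**Theorem 2.** *Let the off-diagonal entries of $A$ be independent standard normal variables, and let $n$ exceed an absolute constant. Suppose that $n^{-1/2}\log^2n\le d\le1$, and that the nonrandom numbers $\lambda_1<\dots<\lambda_n$ satisfy $\lambda_n-\lambda_1\le nd$. Then for every $\kappa\ge1$,*

$$\mathbb E\,N_\kappa(A,\lambda)\le\left[n\kappa\exp\Big\{-\frac1{d^2}\Big(\frac{\pi^2}6-Cd-\frac C{\log n}\Big)\Big\}\right]^n.\tag{20}$$

No assumption is made on the individual gaps. After a translation we may suppose that all $\lambda_i$ lie in $[0,n]$. Let

$$\mathcal C=\{x\in\mathbb R^n:x_1<\dots<x_n\},\qquad\Delta(x)=\prod_{i<j}(x_j-x_i),$$

$$v_i=\sum_{j\ne i}\frac1{i-j},\qquad h=v/d.$$

Since $v_{k+1}-v_k=1/k+1/(n-k)>0$, we have $\lambda+h\in\mathcal C$. Two lemmas give the theorem.

**Lemma 7.** *Under the assumptions of Theorem 2,*

$$\mathbb E\,N_\kappa\le(Cn\kappa)^n\,e^{(|h|+\sqrt n)^2/2}\,\frac{\Delta(\lambda)}{\Delta(\lambda+h)}.$$

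*Proof.* Put $m=n(n-1)/2$. A real matrix with spectrum $\lambda\in\mathcal C$ has a Schur form $M=Q(\Lambda+Z)Q^T$. Here $Z$ is strictly upper triangular, and $Q$ is orthogonal and unique up to the signs of its columns. Lebesgue measure is $dM=\Delta(\lambda)\,d\lambda\,dZ\,dQ$ [6], where $dQ=2^{-n}\prod_{i>j}(Q^TdQ)_{ij}$ is a Haar measure. With the same $dQ$, Lebesgue measure on symmetric matrices $Q\operatorname{diag}(\mu)Q^T$, $\mu\in\mathcal C$, is $\Delta(\mu)\,d\mu\,dQ$.

If $M=T\Lambda T^{-1}$, then $\partial\lambda_j/\partial M_{ii}=T_{ij}(T^{-1})_{ji}$. These derivatives form the Hadamard product $J=T\circ T^{-T}$. It is a submatrix of $T\otimes T^{-T}$, so $\|J\|\le\|T\|\|T^{-1}\|$.

The map $M\mapsto(\operatorname{off}M,\lambda)$ has Jacobian $|\det J|$. Hence, for each fixed $\lambda$, the map $(Q,Z)\mapsto\operatorname{off}M$ has Jacobian $\Delta(\lambda)|\det J|$. Up to column signs, the preimages of $A$ correspond to the real solutions. The area formula gives

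$$\mathbb E\,N_\kappa\le\kappa^n\Delta(\lambda)(2\pi)^{-m}\iint e^{-\|\operatorname{off}M\|_F^2/2}\,dZ\,dQ.$$

Insert the factor $1=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-|\operatorname{diag}M-c|^2/2}dc$, and put $H=Q^T\operatorname{diag}(c)Q$. The exponent becomes $-\|\Lambda+Z-H\|_F^2/2$. Integrate over $Z$ and order the coordinates of $c$. This yields

$$\mathbb E\,N_\kappa\le n!\,\kappa^n\Delta(\lambda)\,\mathcal I,\tag{21}$$

$$\mathcal I=(2\pi)^{-(m+n)/2}\int_{\mathcal C}\!\int\exp\Big\{-\tfrac12|\lambda-\operatorname{diag}H|^2-\tfrac12\sum_{i>j}H_{ij}^2\Big\}\,dQ\,dc.$$

Let $G$ be symmetric, with independent centred normal entries of variance $1$ above the diagonal and $2$ on it. The ordered eigenvalues $\mu$ of $\operatorname{diag}(c)+G$ have the density

$$p(c,\mu)=2^{-n/2}(2\pi)^{-(m+n)/2}\Delta(\mu)\int\exp\Big\{-\tfrac14|\mu-\operatorname{diag}H|^2-\tfrac12\sum_{i>j}H_{ij}^2\Big\}\,dQ.$$

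Since $\frac14|\mu-x|^2\le\frac12|\lambda-x|^2+\frac12|\mu-\lambda|^2$ for every $x$, we have

$$\Delta(\mu)\,\mathcal I\le2^{n/2}e^{|\mu-\lambda|^2/2}\int_{\mathcal C}p(c,\mu)\,dc,\qquad\mu\in\mathcal C.\tag{22}$$

We integrate (22) over $\mathcal B\cap\mathcal C$, where $\mathcal B$ is the ball of radius $\sqrt n$ about $\lambda+h$. This ball has volume at least $2^n$. The function $\Delta\cdot1_{\mathcal C}$ is continuous, nonnegative and harmonic where it is positive. It is therefore subharmonic, and

$$\int_{\mathcal B\cap\mathcal C}\Delta(\mu)\,d\mu\ge2^n\Delta(\lambda+h).$$

On $\mathcal B$ we have $|\mu-\lambda|\le|h|+\sqrt n$ and $\max_i|\mu_i|\le2n$. If the spectrum of $\operatorname{diag}(c)+G$ lies in $\mathcal B$, then $\max_i|c_i|\le2n+\|G\|_F$. As $\|G\|_F^2/2$ is a chi-square variable with $m+n$ degrees of freedom,

$$\int_{\mathcal C}\int_{\mathcal B\cap\mathcal C}p(c,\mu)\,d\mu\,dc\le\frac{\mathbb E(4n+2\|G\|_F)^n}{n!}\le\frac{(Cn)^n}{n!}.$$

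These estimates and (21) prove the lemma. $\square$

**Lemma 8.** *Under the assumptions of Theorem 2,*

$$|h|^2\le\frac{\pi^2n}{3d^2},\qquad\log\frac{\Delta(\lambda+h)}{\Delta(\lambda)}\ge\frac{\pi^2n}{3d^2}-\frac{C\log^3n}{d^4}.$$

*Proof.* We use the classical identity

$$\sum_i\Big(\sum_{j\ne i}\frac1{x_i-x_j}\Big)^2=2\sum_{i<j}\frac1{(x_j-x_i)^2},\tag{23}$$

in which the cross terms cancel over each triple of indices. At $x_i=i$ it gives

$$\sum_{i<j}\frac{v_j-v_i}{j-i}=|v|^2=2\sum_{k=1}^{n-1}\frac{n-k}{k^2}\in\Big[\frac{\pi^2n}3-C\log n,\ \frac{\pi^2n}3\Big].\tag{24}$$

This proves the first assertion.

Now differentiate (23) at $x_i=i$, in the direction that moves $x_{k+1},\dots,x_n$ at unit speed. We get

$$\sum_{i\le k<j}\frac{v_j-v_i}{(j-i)^2}=2\sum_{i\le k<j}\frac1{(j-i)^3}\le\frac{\pi^2}3.\tag{25}$$

The average of $1/k$ over $i\le k<j$ is at most $(1+\log n)/(j-1)$. Likewise, the average of $1/(n-k)$ is at most $(1+\log n)/(n-i)$. Hence

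$$\sum_{i<j}\Big(\frac{v_j-v_i}{j-i}\Big)^2\le C\log^3n.\tag{26}$$

For $y,z>0$, convexity in $y$ gives

$$\log(1+z/y)\ge\log(1+z)-\frac{z(y-1)}{1+z}\ge2z-zy-\tfrac32z^2.$$

Apply this with

$$z_{ij}=\frac{v_j-v_i}{(j-i)d^2},\qquad y_{ij}=\frac{\lambda_j-\lambda_i}{(j-i)d},$$

and sum over $i<j$. The left side sums to $\log(\Delta(\lambda+h)/\Delta(\lambda))$. By (25),

$$\sum_{i<j}z_{ij}y_{ij}=\frac1{d^3}\sum_k(\lambda_{k+1}-\lambda_k)\sum_{i\le k<j}\frac{v_j-v_i}{(j-i)^2}\le\frac{\pi^2n}{3d^2}.$$

The sums of $z_{ij}$ and $z_{ij}^2$ are estimated by (24) and (26). The second assertion follows. $\square$

*Proof of Theorem 2.* Lemmas 7 and 8 give

$$\mathbb E\,N_\kappa\le(n\kappa)^n\exp\Big\{-\frac{\pi^2n}{6d^2}+\frac{Cn}d+\frac{C\log^3n}{d^4}\Big\}.$$

Since $d^{-2}\log^3n\le n/\log n$, this implies (20). $\square$

Theorems 1 and 2, with Markov's inequality, locate the threshold.

**Corollary 1.** *Let $A$ be Gaussian as in Theorem 2, and let $\lambda_1<\dots<\lambda_n$ be nonrandom. Let $\kappa^*$ be the least condition number of a real solution of Problem* **A**, *with $\kappa^*=\infty$ if there is none.*

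(i) *If $\sqrt{\log n}\,\min_i(\lambda_{i+1}-\lambda_i)\to\infty$, then $\kappa^*\to1$ in probability.*

(ii) *If $\lambda_n-\lambda_1\le\theta n/\sqrt{\log n}$ with a fixed $0<\theta<\pi/\sqrt6$, then $\mathbb P\{\kappa^*>n^a\}\to1$ for every fixed $a<\pi^2/(6\theta^2)-1$.*

(iii) *If $\lambda_n-\lambda_1=o(n/\sqrt{\log n})$, then $\mathbb P\{\kappa^*>n^a\}\to1$ for every fixed $a$.*

**Example 1.** Let $A$ be Gaussian and $\lambda_j=jd$. Each of the following holds with probability tending to one.

- Condition (2) fails unless $d\ge(\sqrt{2/\pi}-o(1))\,n$.
- For $d=(\log n)^{-0.49}$ there are $(n!)^{1-o(1)}$ real solutions with condition number $1+o(1)$.
- For $d=(\log n)^{-0.51}$ no real solution has condition number below $\exp\{(\log n)^{1.02}\}$.

**Remark 1.** The permutation must be chosen in terms of $A$. If $\|T-I\|<1/2$, the largest entry in modulus of column $j$ of $T$ is in row $j$. A solution for $A$ can therefore have such an eigenvector matrix in at most one ordering. By symmetry, a given ordering admits such a solution with probability at most $\mathbb E\,N_3/n!$. For Gaussian $A$, (20) shows that this tends to zero as soon as the mean gap is below a small absolute constant.

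**Remark 2.** Several questions are left open. We have not shown that the constant $\pi/\sqrt6$ is sharp. Theorem 2 does not exclude ill-conditioned real solutions. The theorems apply to each spectrum fixed in advance, and the exceptional set of matrices may depend on that spectrum. Finally, the proof shows that suitable permutations exist but gives no efficient way to find one.
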